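# Quantum Chaos, Classical Relaxation and the Joint Law of All Levels of a Noisy Quantum Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint law of all $N$ eigenphases of a noisy quantum map is determined in total variation. The noise consists of Haar-random kicks inside cells of at least $N^{1-c}$ states and an isotropic part of strength at least $N^{-c}$, for a small $c>0$. The law is contiguous to the circular unitary ensemble if and only if the traces $\tau_t$ of the coarse-grained Perron–Frobenius operator keep $\sum_t(\ln\tau_t)^2$ bounded. Without the isotropic part, exponential convergence of these traces to 1 is shown to determine every correlation function, including the oscillating corrections to random matrix theory. For quantized smooth Anosov maps of the two-torus the noise can vanish as a power of $\hbar$, and both descriptions are then given by the Ruelle–Pollicott resonances.

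---

Random matrix theory (RMT) assigns a probability to an entire spectrum. Every statistic, from the spacing distribution to the largest gap, follows from this one law. Bohigas, Giannoni and Schmit [1] conjectured that RMT describes classically chaotic systems. Andreev, Agam, Simons and Altshuler [2] argued from a $\sigma$-model that a gap in the Perron–Frobenius (PF) spectrum makes each correlation function agree with RMT at small energy differences. They also expressed the deviations through the PF determinant.

The subject has advanced on two fronts. The first is heuristic. The conclusion of [2] fails for some systems with a gap, such as quantized cat maps [3]. Zirnbauer [4] proposed that the noise which regularizes the classical evolution in [2] should be part of the quantum dynamics. Nonnenmacher and Zirnbauer [5] combined isotropic noise with a character expansion to study a pair of spectral determinants. Corrections to RMT were predicted in [6,7], and Jalabert, Pichard and Beenakker [8] described the levels of a disordered metal as a gas with a modified pair interaction.

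The second front is rigorous. Moy [9] obtained RMT fluctuations on mesoscopic scales for randomly perturbed Anosov Hamiltonians, and Maltsev and Osman [10] obtained the mesoscopic variance for random quantum graphs. Erdős and Knowles [11] derived the smooth part of the diffusive correction for band matrices. Sine statistics are known for Gaussian perturbations of Hermitian matrices [12] and for random regular graphs [13], and some extreme statistics of Wigner matrices are known to be universal [14]. Each of these results concerns particular observables. We know of none that identifies the law of the whole spectrum of a chaotic system.

Here we identify that law for noisy quantum maps, and replace the gap condition by a necessary and sufficient one. We first show that the spectrum differs from RMT only through its low traces, which are Gaussian. We then remove the isotropic noise and compute the correlation functions. Finally we pass to the zero-noise limit for Anosov maps. All results concern the unitary class and require quantum noise. The conjecture for a prescribed deterministic Hamiltonian is not proved.

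Let $V$ be a unitary operator on $\mathbb C^N$, the quantum map. Split $\mathbb C^N$ into orthogonal cells $\mathcal H_1,\dots,\mathcal H_n$, with projections $\Pi_x$ and dimensions $m_x$. We study
$$U=WVB. \tag{1}$$
Here $W$ is Haar distributed on $K=\prod_xU(\mathcal H_x)$. The factor $B$ is an independent Brownian motion on $U(N)$ at time $\eta\in[0,1]$, normalized by $\mathbb EB=e^{-\eta/2}$. Both are drawn once, so each realization is an individual closed system. The coarse-grained PF operator is the column-stochastic matrix $P$, and we put
$$P_{xy}=\frac{\operatorname{tr}(\Pi_xV\Pi_yV^*)}{m_y},\qquad \tau_t=1+e^{-\eta t}(\operatorname{tr}P^t-1). \tag{2}$$

Throughout, $N$ is large and $D$ is any number with
$$\max\{N/\min_x m_x,\ \ln N\}\le D\le N^{1/100}. \tag{3}$$
In particular $n\le D$. The positive constants $C,c$ may change from line to line. Let $\mu$ be the law of the spectrum of $U$, let $\nu$ be that of the circular unitary ensemble (CUE), and write $p_t=\operatorname{tr}U^t$.

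**Theorem 1.** *Assume (3) and $\eta\ge1/D$. Put $L=\lceil D^9\rceil$ and $\varrho=d\mu/d\nu$. The following hold for every $V$, with absolute constants.*

*(a) Given its first $L$ traces, the spectrum is that of the CUE:*
$$\int\big|\varrho-\mathbb E_\nu(\varrho\mid p_1,\dots,p_L)\big|\,d\nu\le 1/N .$$
*These traces are within $D^C/N$, in total variation, of independent centred complex Gaussians of variances $t\tau_t$.*

*(b) Along a sequence with $D\le N^c$, put $\Sigma=\sum_{t\ge1}(\ln\tau_t)^2$. Then $\mu$ and $\nu$ are mutually contiguous if and only if $\Sigma$ is bounded. Their total variation distance tends to $0$ if and only if $\Sigma\to0$, and to $1$ if and only if $\Sigma\to\infty$.*

*(c) If moreover $\sum_t|\ln\tau_t|$ is bounded, then $\int|\varrho-w|\,d\nu\to0$, where*
$$w=\prod_{t\ge1}\frac1{\tau_t}\exp\Big[\Big(1-\frac1{\tau_t}\Big)\frac{|\operatorname{tr}U^t|^2}{t}\Big]. \tag{4}$$

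Mutual contiguity means that a sequence of events has probability tending to one under $\mu$ exactly when it does under $\nu$.

We use two standard tools. The first is concentration on products of unitary groups [15]. If a real function $F$ on $K^r$ is $\Lambda$-Lipschitz in the Hilbert–Schmidt metric, then
$$\mathbb P(|F-\mathbb EF|\ge u)\le2\exp\big(-cNu^2/(D\Lambda^2)\big). \tag{5}$$
Thus the trace of a product of fixed contractions and $j$ factors $W^{\pm1}$ has variance $O(j^2D)$. Since $K$ contains the scalars, such a trace has mean zero unless $W$ and $W^{-1}$ occur equally often.

The second is the particle–hole description of characters. We write $h_j,e_j,s_\lambda$ for the usual symmetric functions and $(\alpha|\beta)$ for a hook [16]. Let $I=\{0,\dots,N-1\}$, and define $G_{ab}$ for $a\in\mathbb Z$, $b\in I$ by
$$z^a\equiv\sum_{b\in I}G_{ab}z^b\quad\text{modulo }\det(z-U).$$
A highest weight $\lambda$ of $U(N)$ corresponds to the set $\{\lambda_i+N-i\}$. This set arises from $I$ by removing holes $\mathsf B$ and adding equally many particles $\mathsf A$. Weyl's formula, Cramer's rule and Pieri's rule give
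$$\chi_\lambda=\pm\det G_{\mathsf{AB}},\qquad G_{N+\alpha,\,N-1-\beta}=(-1)^\beta s_{(\alpha|\beta)}=\sum_{j=0}^\alpha(-1)^{\beta+j}h_{\alpha-j}e_{\beta+1+j}. \tag{6}$$
The entries with $a<0$ follow by reflecting $I$ and inverting $U$.

Let $\delta(l)$ be the distance from $l$ to $\{-\frac12,N-\frac12\}$, and call $\ell=\sum_{l\in\mathsf A\cup\mathsf B}\delta(l)$ the level of $\lambda$. Call $\lambda$ neutral if $\sum\lambda_i=0$. If $\lambda$ is neutral and $\ell<N/2$, each end of $I$ has as many particles as holes. Their positions give the Frobenius coordinates of the positive and negative parts $\lambda^\pm$ of $\lambda$, which are partitions of $\ell/2$. Koike's formula [17], valid when their lengths sum to at most $N$, reads
$$\chi_\lambda(U)=\sum_\omega(-1)^{|\omega|}s_{\lambda^+/\omega}(U)\,\overline{s_{\lambda^-/\omega'}(U)}. \tag{7}$$
So $\chi_\lambda$ is then a polynomial in $p_1,\dots,p_\ell$ and their conjugates.

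We begin with the first claim of (a). Given $W$, the spectrum has density
$$\varrho_W=\sum_\lambda e^{-\eta c(\lambda)}\,\overline{\chi_\lambda(WV)}\,\chi_\lambda$$
with respect to $\nu$, where the Casimir eigenvalue is
$$c(\lambda)=\sum_{a\in\mathsf A}\frac{\delta(a)(N+\delta(a))}{2N}+\sum_{b\in\mathsf B}\frac{\delta(b)(N-\delta(b))}{2N}\ge\frac\ell4 .$$
Let $\mathcal G$ be the event that $|\operatorname{tr}(WV)^t|\le tD^2$ for all $t\ge1$. The condition is automatic for $t\ge N$, so (5) gives $\mathbb P(\mathcal G)\ge1-N^{-2}$.

On $\mathcal G$, Cauchy's estimate for $\det(1-zWV)^{\pm1}$ on $|z|=e^{-\eta/8}$ gives $|h_j|,|e_j|\le e^{8D^3+\eta j/8}$. Also $|e_{N-j}|=|e_j|$. By (6),
$$|G_{ab}(WV)|\le2\delta(a)\exp\big[16D^3+\eta(\delta(a)+\delta(b))/8\big]\qquad(a\notin I).$$
Each distance occurs at most twice in $\mathsf A$ and twice in $\mathsf B$. Hence $|\mathsf A|\le C\sqrt\ell$, and there are at most $e^{C\sqrt\ell\ln2\ell}$ weights of level $\ell$. Expanding the determinant in (6), we obtain
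$$\sum_{\lambda\text{ of level }\ell}e^{-2\eta c(\lambda)}|\chi_\lambda(WV)|^2\le\exp\big[-\eta\ell/4+C\sqrt\ell\,(D^3+\ln\ell)\big].$$
For $\ell>L$ this is at most $e^{-\eta\ell/8}$. The part of $\mathbb E[1_{\mathcal G}\varrho_W]$ above level $L$ therefore has $L^2(\nu)$ norm below $N^{-2}$.

The event $\mathcal G$ is invariant under multiplication of $W$ by a phase, so only neutral weights survive the average. By (7), $\varrho$ is within $2N^{-2}$ in $L^1(\nu)$ of a function of $p_1,\dots,p_L$. Conditional expectation is an $L^1$ contraction, so the claim follows.

For the second claim we adapt the Laplacian method used for Haar traces in [18], adding an integration by parts of Malliavin type. Fix $B$ and put $V'=VB$. Give $K$ the metric $\sum_xm_x\|X_x\|_{\rm HS}^2$. An orthonormal basis of its Lie algebra satisfies $\sum_XXAX=-\sum_x\Pi_x\operatorname{tr}(\Pi_xA)/m_x$. Differentiation along $W\mapsto e^{uX}W$ gives
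$$\Delta p_t=-tp_t-t\sum_{j=1}^{t-1}\sum_x\frac{\operatorname{tr}(\Pi_xU^j)\operatorname{tr}(\Pi_xU^{t-j})}{m_x},\qquad 
\nabla p_t\cdot\nabla p_u=-tu\sum_x\frac{\operatorname{tr}(\Pi_xU^t\Pi_xU^u)}{m_x}. \tag{8}$$
The second identity holds for $t,u$ of either sign, and its mean vanishes unless $u=-t$.

To find the remaining mean, differentiate $\operatorname{tr}(XU^j\Pi_yU^{-j}A)$ along $X$, sum over $X$, and integrate over $W$:
$$\sum_{i=0}^{j-1}\sum_x\frac1{m_x}\mathbb E_W\Big[\operatorname{tr}(\Pi_xU^i)\operatorname{tr}(\Pi_xU^{j-i}\Pi_yU^{-j}A)-\operatorname{tr}(\Pi_xU^j\Pi_yU^{i-j})\operatorname{tr}(\Pi_xU^{-i}A)\Big]=0 .$$
Take $A=V'^*\Pi_zV'$ and $j\le L$. For $i\ge1$ every trace is centred, so these terms total $O(D^C/N)$. The term $i=0$ is a recursion in $j$, which yields
$$\mathbb E_W\operatorname{tr}(\Pi_zU^t\Pi_yU^{-t})=m_y(P'^t)_{zy}+O(D^C/N)\qquad(t\le L),$$
where $P'$ is defined by (2) with $V'$ in place of $V$.

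By Itô's formula, $P'_{xy}$ has mean $e^{-\eta}P_{xy}+(1-e^{-\eta})m_x/N$ and variance at most $4/m_y^2$. The $t$-th power of this mean matrix has trace $\tau_t$. Hence $\operatorname{tr}P'^t=\tau_t+O(D^C/N)$ in $L^2$.

Let $F\in\mathbb R^{2L}$ list the real and imaginary parts of $p_t\sqrt{2/(t\tau_t)}$, noting that $1/(2D)\le\tau_t\le D$. Put $\Gamma_{ij}=\nabla F_i\cdot\nabla F_j$. Let $\Theta$ be diagonal, with entry $t$ in the two places belonging to $p_t$. Every trace in (8) has gradient at most $D^C$, so we have shown
$$\mathbb E|\Delta F+\Theta F|+(\mathbb E\|\Gamma-\Theta\|_{\rm HS}^2)^{1/2}+\sup|\nabla\Gamma|\le D^C/N,\qquad \mathbb E|F|^2+\sup|\nabla F|\le D^C. \tag{9}$$

Let $h$ be smooth and compactly supported, with $|h|\le1$ and standard Gaussian mean $\bar h$. If $T_u$ is the Ornstein–Uhlenbeck semigroup, then $|\nabla T_uh|\le(e^{2u}-1)^{-1/2}$. So $v=-\int_0^\infty\nabla T_uh\,du$ satisfies $|v|\le2$ and $\operatorname{div}v-x\cdot v=h-\bar h$.

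Let $\psi$ be a smooth cutoff in $\|\Gamma-\Theta\|_{\rm HS}^2$, equal to 1 below $1/8$ and to 0 above $1/4$. On its support $\Gamma\ge1/2$, and $(\partial_iv_i)(F)=\sum_j(\Gamma^{-1})_{ij}\nabla(v_i\circ F)\cdot\nabla F_j$. Integration by parts on $K$ gives
$$\mathbb E\,\psi\,(h(F)-\bar h)=-\mathbb E\Big[\psi\,v(F)\cdot\Gamma^{-1}(\Delta F+\Gamma F)+\sum_{i,j}v_i(F)\,\nabla(\psi\Gamma^{-1})_{ij}\cdot\nabla F_j\Big].$$
By (9), both this and $\mathbb E(1-\psi)$ are $O(D^C/N)$, uniformly in $h$. This proves (a). The case of one cell gives the same statement for the CUE, with $\tau_t=1$.

Let $\mathcal N_\tau$ and $\mathcal N_1$ be the two Gaussian laws of the first $L$ traces. Up to $o(1)$ in total variation, taking traces maps $(\mu,\nu)$ to $(\mathcal N_\tau,\mathcal N_1)$, and the kernel $\nu(\,\cdot\mid p_1,\dots,p_L)$ maps the second pair back to the first. It therefore suffices to prove (b) for the Gaussians. Indices $t>L$ are negligible in $\Sigma$ and in (4), because $|\tau_t-1|\le De^{-\eta t}$.

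We follow Kakutani's argument. The Hellinger affinity is $\prod_t1/\cosh(\frac12\ln\tau_t)$. This gives both statements about the distance, and shows that contiguity fails when $\Sigma$ is unbounded. The likelihood ratio is the product $w_L$ of the first $L$ factors of (4). If $\Sigma$ is bounded, then for small fixed $\delta>0$
$$\int w_L^{1+\delta}d\mathcal N_1=\prod_{t\le L}\frac{\tau_t^{-\delta}}{1-\delta(\tau_t-1)}=O(1).$$
The same holds with the two laws exchanged. Hölder's inequality gives contiguity.

For (c), part (a) gives, for each fixed $M$,
$$\|\varrho-\min(w_L,M)\|_{L^1(\nu)}\le o(1)+\int(w_L-M)_+\,d\mathcal N_1 .$$
It remains to show that $w_L$ is uniformly integrable under $\nu$. We use the inequality $\mathbb E_\nu\exp(2\operatorname{Re}\sum\bar u_tp_t)\le\exp\sum t|u_t|^2$ [19]. Averaging over independent complex Gaussians $u_t$ of variance $a_t/t$, with $0\le a_t<1$, yields
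$$\mathbb E_\nu\exp\sum_t a_t|p_t|^2/t\le\prod_t(1-a_t)^{-1}.$$
The choice $a_t=(1+\delta)(1-1/\tau_t)_+$ bounds $\mathbb E_\nu w_L^{1+\delta}$. Theorem 1 is proved. ∎

When $\Sigma$ is bounded, every spectral property that holds with high probability for the CUE therefore holds for a typical individual $U$. For example, by the CUE results of [20]:

- the empirical spacing distribution of a single spectrum converges in probability to the Gaudin law;
- the largest gap is $(1+o(1))\sqrt{32\ln N}/N$ in probability;
- $\max_{|z|=1}\ln|\det(z-U)|-\ln N+\frac34\ln\ln N$ is tight.

The criterion allows algebraic decay of $\tau_t-1$, faster than $t^{-1/2}$ by any power, provided $\tau_t$ stays away from zero. The noise alone does not satisfy it. For $V=1$, $n\ge2$ and $\eta\to0$, one has $\Sigma\to\infty$, and the two laws are asymptotically singular.

We now switch off the isotropic noise. Let $R_k$ be the $k$-level correlation function with respect to $\prod d\theta_i/2\pi$, so that $R_1=N$. Subtracting the mean density gives
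$$\widetilde R_k=\sum_{S\subset\{1,\dots,k\}}(-N)^{k-|S|}R_{|S|}(\theta_S).$$
Put $q_t=\operatorname{tr}P^t-1$. With independent standard complex Gaussians $\zeta_t$, define
$$\phi(\theta)=\sum_{t\ge1}\sqrt{q_t/t}\ \operatorname{Im}(\bar\zeta_te^{it\theta}),\qquad 
S_\phi(\theta,\theta')=\frac{\sin[\frac N2(\theta-\theta')+\phi(\theta)-\phi(\theta')]}{\sin\frac12(\theta-\theta')}.$$
The square roots may be imaginary. A sine kernel with a fluctuating phase is the ansatz of Bogomolny and Keating [7].

**Theorem 2.** *Assume (3), $\eta=0$, and $|q_t|\le C_0e^{-\gamma t}$ for all $t\ge1$, where $1/D\le\gamma\le1$. For each $k\ge2$ and large $N$, the function $R_k$ is continuous, and uniformly in the angles*
$$\widetilde R_k=\mathbb E\det\big[S_\phi(\theta_i,\theta_j)-N\delta_{ij}\big]_{i,j\le k}+O(D^CM^{k-2}/N), \tag{10}$$
*where $M=\min\{N,\max_{i\ne j}|\sin\frac12(\theta_i-\theta_j)|^{-1}\}$. Moreover $R_k=R_k^{\rm CUE}+O(D^CN^{k-2})$. The constants depend only on $k$ and $C_0$.*

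For $k=2$ the average is elementary, since $\mathbb E\phi(\theta)\phi(0)=\frac12\sum_t (q_t/t)\cos t\theta$. With $d(z)=\det(1-zP)$ and $\theta=\theta_1-\theta_2$, it gives
$$R_2-N^2=-\partial_\theta^2\ln\mathcal D+2\cos(N\theta)\,\mathcal D+O(D^C/N),\qquad \mathcal D(\theta)=\frac{|d'(1)|^2}{|d(e^{i\theta})|^2}. \tag{11}$$
This is the formula of [2,6], valid here at all separations.

The proof treats large and small weights separately. The rank of a partition will mean the side of its Durfee square. There are at most $(t+1)^{2k}$ partitions of $t$ with rank at most $k$. If $\lambda$ has at most $k$ particles, then $\lambda^\pm$ have rank at most $k$.

For two such partitions of $t$, the space of $K$-maps between the corresponding representations has dimension at most
$$(t+1)^{4k^2n}. \tag{12}$$
Indeed, by Pieri's rule each representation embeds in a product of $k$ symmetric and $k$ exterior powers. By Schur–Weyl duality in each cell, the $K$-maps are spanned by compressions of the operators $(\Pi_{x_1}\otimes\dots\otimes\Pi_{x_t})\sigma$, $\sigma\in S_t$. Up to sign, a compression is fixed by the number of slots joining a given factor to a given factor through a given cell. There are $4k^2n$ such numbers. In particular (12) bounds the dimension $d_\lambda$ of the $K$-fixed subspace for a neutral $\lambda$ with at most $k$ particles and $|\lambda^+|=t$.

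**Lemma 1.** *Under the hypotheses of Theorem 2, every weight of Euclidean norm $\|\lambda\|\ge D^{20}$ satisfies $|\mathbb E\chi_\lambda(U)|\le d_\lambda\|\lambda\|^{-D^2}$.*

*Proof.* Let $\pi$ be the representation, and let $T$ be the compression of $\pi(V)^*$ to the $K$-fixed subspace. Then $|\mathbb E\chi_\lambda|=|\operatorname{tr}T|$. Put $r=\lceil D^3\rceil$. It suffices to prove $\|T^r\|\le\|\lambda\|^{-rD^2}$ in some operator norm.

A coherent state is a unit multiple $v$ of $\pi(g)v_\lambda$, where $g\in U(N)$ and $v_\lambda$ is the unit highest weight vector. Its moment matrix is $\xi=g\operatorname{diag}(\lambda)g^*$. We use the norm $\|u\|_*=\sup_v|\langle u,v\rangle|$, in which $T$ is a contraction.

Let $X=\xi^{\rm d}$ be the block-diagonal part of $\xi$. In the manner of Kempf and Ness [21], consider $\pi(e^{-sX})v$. This is a multiple of a coherent state. Since $\pi(e^{-sX})$ is self-adjoint and fixes every $K$-fixed $u$, we have $|\langle u,v\rangle|\le\|u\|_*e^{\Phi(s)}$, where $\Phi(s)=\ln\|\pi(e^{-sX})v\|$.

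Now $\Phi'(0)=-\|X\|_{\rm HS}^2$. Also $\Phi''$ is twice the variance of $d\pi(X)$ in a coherent state. That variance equals $\sum_{i<j}(\lambda_i-\lambda_j)|X'_{ij}|^2$ for a unitary conjugate $X'$ of $X$, so it is at most $\|\lambda\|\|X\|_{\rm HS}^2$. Taking $s=1/(2\|\lambda\|)$ gives
$$|\langle u,v\rangle|\le\|u\|_*\exp\big(-\|\xi^{\rm d}\|_{\rm HS}^2/(4\|\lambda\|)\big).$$

With independent kicks, put $v_0=v$ and $v_j=\pi(VW_j)v_{j-1}$. The moment matrices obey $\xi_j=VW_j\xi_{j-1}W_j^*V^*$. Since $\langle T^ru,v\rangle=\mathbb E\langle T^{r-j}u,v_j\rangle$,
$$\|T^r\|\le\sup_v\min_{0\le j\le r}\mathbb E\,e^{-\|\lambda\|Y_j^2/4},\qquad Y_j=\|\xi_j^{\rm d}\|_{\rm HS}/\|\lambda\|. \tag{13}$$

The gap enters at this point. The hypothesis on $q_t$ places the eigenvalues of $P$ on vectors of zero sum in the disc of radius $e^{-\gamma}$. Newton interpolation of $z^r$ at these eigenvalues bounds the $\ell^1$ operator norm of $P^r$ on such vectors by
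$$\sum_{j<n}\binom rj2^je^{-\gamma(r-j)}\le\tfrac12 .$$
So any two columns of $P^r$ overlap by at least $1/2$. By Cauchy–Schwarz, two independent walkers with transition matrix $P$ meet by time $r$ with probability at least $1/(4D)$, wherever they start.

Write $\xi^{yy'}=\Pi_y\xi\Pi_{y'}$. Independence of the phases of the kicks makes the contributions of distinct off-diagonal blocks orthogonal to each other and to the diagonal ones. Hence
$$\mathbb E\|\xi_1^{xx'}\|_{\rm HS}^2\ge\sum_{y\ne y'}P_{xy}P_{x'y'}\|\xi_0^{yy'}\|_{\rm HS}^2 .$$
By iteration, $\mathbb EY_j^2$ is at least the probability that the walkers, started from the distribution $\|\xi_0^{yy'}\|_{\rm HS}^2/\|\lambda\|^2$, first meet at time $j$. Thus $\mathbb EY_j^2\ge D^{-5}$ for some $j\le r$.

The function $Y_j$ is $2\sqrt r$-Lipschitz on $K^r$. So (5) gives first $\mathbb EY_j\ge2D^{-3}$, and then $\mathbb P(Y_j<D^{-3})\le e^{-ND^{-11}}$. Therefore (13) is at most $e^{-\|\lambda\|D^{-6}/4}+e^{-ND^{-11}}$. This suffices when $\|\lambda\|\le e^{\sqrt N}$.

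For larger weights we bound a negative moment. Put $J=2\lceil rD^2\rceil$. Let $O$ be a uniformly random orthonormal $(J+1)$-frame in a space of dimension $m$, with $J+1<m\le N$. Let $\Lambda$ be diagonal with entries at least $N^{-1/2}$. For fixed matrices $A,A'$, in operator norm,
$$\mathbb E\|AO\Lambda+A'\|^{-2J}\le N^{2J}\|A\|^{-2J}. \tag{14}$$
To see this, test against the top singular vector of $A$. The norm is at least $N^{-1/2}\|A\|\,|y+y_0|$, where $y$ is distributed as a row of $O$ and $y_0$ is fixed. The density of $y$ is radially nonincreasing, so the worst case is $y_0=0$. There $\mathbb E|y|^{-2J}=\prod_{i=1}^J\frac{m-i}{J+1-i}\le N^J$.

Call a transition $y\to x$ heavy if $P_{xy}\ge D^{-6}$. For heavy transitions $y\to x$ and $y'\to x'$ with $y\ne y'$, we claim that
$$\mathbb E\|\xi_1^{xx'}\|^{-2J}\le N^{6J}\|\xi_0^{yy'}\|^{-2J}. \tag{15}$$
Choose matrices $\mathbf a,\mathbf b$, each with $J+1$ unit columns, lying in $V^*\mathcal H_x$ and $V^*\mathcal H_{x'}$ respectively. We require that the components of all $2J+2$ columns in any one cell be pairwise orthogonal. We also require that the columns of $\Pi_y\mathbf a$ and $\Pi_{y'}\mathbf b$ have length at least $N^{-1/2}$. The columns can be chosen successively. Each must satisfy at most $(2J+2)n$ linear conditions, while the compression of $\Pi_y$ to $V^*\mathcal H_x$ has trace $m_yP_{xy}\ge(2J+2)n+1$, and likewise for $y',x'$.

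Then $\|\xi_1^{xx'}\|\ge\|\mathbf b^*W\xi_0W^*\mathbf a\|$. Let $Q$ project onto the orthogonal complement in $\mathcal H_y$ of the columns of $W^*\Pi_y\mathbf b$. Apply (14) three times.

1. Condition on $W^*\mathbf b$ and on the kicks outside $y$. Then $W^*\Pi_y\mathbf a$ is a rescaled uniform frame in the range of $Q$. This leaves $\|Q\xi_0W^*\mathbf b\|^{-2J}$.
2. Condition on the kicks outside $y'$, which fixes $Q$. This leaves $\|Q\xi_0^{yy'}\|^{-2J}$.
3. The range of $Q$ is a uniform subspace of $\mathcal H_y$ and contains a uniform frame. This leaves $\|\xi_0^{yy'}\|^{-2J}$, and proves (15).

Some block of $\xi_0$ has norm at least $\|\lambda\|/N$. Start the walkers there. They use a transition that is not heavy with probability at most $2rnD^{-6}<1/(4D)$. So there are two heavy paths that first meet at some time $j\le r$. Iterating (15) along them gives $\mathbb EY_j^{-2J}\le N^{(6r+2)J}$. As $e^{-z}\le(J/z)^J$, the bound (13) is at most
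$$(4JN^{6r+2}/\|\lambda\|)^J\le\|\lambda\|^{-J/2}\qquad\text{for }\|\lambda\|\ge e^{\sqrt N}.\qquad∎$$

For a sequence $q$, define a bilinear form on symmetric functions by $\langle p_\omega,p_{\tilde\omega}\rangle_q=\delta_{\omega\tilde\omega}z_\omega\prod_iq_{\omega_i}$. Here $z_\omega$ is the order of the centralizer of a permutation of cycle type $\omega$.

**Lemma 2.** *Under the hypotheses of Theorem 2, if $\lambda^\pm$ have rank at most $k$ and size $t\le D^{40}$, then*
$$\mathbb E\chi_\lambda(U)=\langle s_{\lambda^+},s_{\lambda^-}\rangle_q+O(D^C/N).$$

*Proof.* We use a Weingarten expansion [22]. For a sequence with $|u_l|\le2k$, let $u(\sigma)$ be the product of the $u_l$ over the cycle lengths of $\sigma\in S_t$. Let $f_u=\frac1{t!}\sum_\sigma u(\sigma)p_\sigma$, the part of degree $t$ of $\exp\sum u_lp_l/l$. For two such sequences we first prove
$$\mathbb E\,f_u(U)f_v(U^*)=\langle f_u,f_v\rangle_\tau+O(D^C/N). \tag{16}$$

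The $K$-invariant operators on $(\mathbb C^N)^{\otimes t}$ have the basis $\bigotimes_i(\Pi_{y_i}/m_{y_i})\,\sigma$. In this basis, conjugation by $V^{\otimes t}$ followed by averaging over $K$ has the matrix $\mathsf M(1)^{-1}\mathsf M(V)$, where
$$\mathsf M(V)=\sum_{\pi\in S_t}\mathsf M_\pi(V)\otimes\pi^{-1},\qquad \mathsf M_\pi(V)_{\mathbf x\mathbf y}=\operatorname{tr}\Big[\bigotimes_i\frac{\Pi_{x_i}V\Pi_{y_i}V^*}{m_{y_i}}\ \pi\Big].$$
Here $\pi^{-1}$ acts on the label $\sigma$ by left multiplication. The matrix $\mathsf M_\pi(V)$ factorizes over the cycles of $\pi$. A fixed point contributes $P$. A cycle of length $l\ge2$ contributes a matrix of $\ell^1$ operator norm at most $n^lN(D/N)^l\le(D^4/N)^{l-1}$.

Expand $\mathsf M(1)^{-1}$ in its Neumann series. The terms $\mathsf O\otimes\pi$ of the product are indexed by lists $(\pi_1,\dots,\pi_j;\pi_0)$ with $\pi_1,\dots,\pi_j\ne1$. Let $g$ be the total transposition length of a list. There are at most $t^{2g}$ lists with a given $g$, so the series converges. Each list moves a set $S$ of at most $2g$ slots, and
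$$\mathsf O=\mathsf O_S\otimes P^{\otimes S^c},\qquad\|\mathsf O_S\|\le(D^4/N)^g .$$

The left side of (16) is the trace of the averaged conjugation, composed with left multiplication by $\frac1{t!}\sum u(\sigma)\sigma$ and right multiplication by $\frac1{t!}\sum v(\sigma)\sigma$. A term $\mathsf O\otimes\pi$ contributes
$$\frac1{t!}\sum_{\sigma\in S_t}u(\sigma)\,v(\sigma\pi)\operatorname{tr}(\sigma\mathsf O),$$
where $\sigma$ now permutes the factors of $(\mathbb C^n)^{\otimes t}$. The term $g=0$ equals $\langle f_u,f_v\rangle_\tau=Z_t$, where $\sum Z_jz^j=\exp\sum\tau_lu_lv_lz^l/l$.

For $g\ge1$, let the cycles of $\sigma$ that meet $S$ cover $j$ slots. The other cycles sum to exactly $(t-j)!\,Z_{t-j}$. There are at most $\binom tj j!$ choices of the $j$ slots and the permutation on them. On these slots $\sigma$ and $\sigma\pi$ each have at most $2g$ cycles, so their weights are at most $(2k)^{4g}$ together. Summing the remaining indices outside $S$ produces powers of $P$, which are stochastic. The trace on these slots is therefore at most $n^{2g}\|\mathsf O_S\|$. The total error is bounded by
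$$\sum_{j\le t}|Z_j|\ \sum_{g\ge1}\big((2k)^4t^2D^6/N\big)^g .$$
Since $\sum_{j\le t}|Z_j|\le\exp(4k^2\sum_{l\le t}\tau_l/l)\le(et)^C$, this proves (16).

Now take $u_l=\sum_{i\le k}(a_i^l-b_i^l)$ with $|a_i|=|b_i|=1$, and similarly for $v$. Fourier coefficients in these variables give (16) for products of $k$ functions $h_j$ and $k$ functions $e_j$. By (6) and Giambelli's formula, a Schur function of rank at most $k$ is a signed sum of at most $k!\,t^k$ such products. So (16) holds for these Schur functions.

Expand the skew functions in (7) in Schur functions. The coefficients sum to at most $(t+1)^C$, by (12) with two cells. Hence $\mathbb E\chi_\lambda$ equals the Gaussian average of (7), up to $O(D^C/N)$. By the dual Cauchy identity, (7) is $\exp(-\sum l\,\partial_{p_l}\partial_{\bar p_l})$ applied to $s_{\lambda^+}\bar s_{\lambda^-}$. The Gaussian average applies $\exp(\sum l\tau_l\,\partial_{p_l}\partial_{\bar p_l})$ and evaluates at zero. Together they replace $\tau$ by $\tau-1=q$. ∎

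It remains to sum the expansion. Put $K_G(\theta,\theta')=\sum_{a,b}G_{ab}e^{-ia\theta+ib\theta'}$. If $U$ has simple eigenvalues $z_j$, then $\sum_bG_{ab}z^b=\sum_jz_j^a\mathcal L_j(z)$, with Lagrange polynomials $\mathcal L_j$. Integrating the formal series $\det[K_G(\theta_i,\theta_l)]$ against $\prod e^{it_i\theta_i}$ gives
$$\sum_{j_1,\dots,j_k}\prod_iz_{j_i}^{t_i}\ \det[\mathcal L_{j_i}(z_{j_l})]=\sum_{j_1,\dots,j_k\text{ distinct}}\prod_iz_{j_i}^{t_i}.$$
By continuity the resulting identity holds for every $U$. So $\widetilde R_k=\mathbb E\det[K_G-N\delta_{ij}]$ in the sense of Fourier coefficients.

The terms $a\in I$ of $K_G$ form the CUE kernel, which equals $N$ on the diagonal and is bounded by $M$ off it. Laplace expansion and the Cauchy–Binet formula give
$$\det[K_G-N\delta_{ij}]=\sum_{|\mathsf A|=|\mathsf B|\le k}\det G_{\mathsf{AB}}\ \Omega_{\mathsf{AB}}(\theta),\qquad|\Omega_{\mathsf{AB}}|\le CM^{k-|\mathsf A|}, \tag{17}$$
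with trigonometric polynomials $\Omega_{\mathsf{AB}}$ independent of $G$.

We compare $G$ with a Gaussian matrix. Let $[x]$ and $[y]$ denote the substitutions $p_t=\sqrt{tq_t}\,\zeta_t$ and $p_t=\sqrt{tq_t}\,\bar\zeta_t$. Then $\mathbb E\,f[x]f'[y]=\langle f,f'\rangle_q$. Keep the rows $a\in I$ of $G$, and for $\alpha,\beta\ge0$ put
$$\widehat G_{N+\alpha,\,N-1-\beta}=(-1)^\beta s_{(\alpha|\beta)}[x],\qquad\widehat G_{-1-\alpha,\,\beta}=(-1)^\beta s_{(\alpha|\beta)}[y],$$
with all other entries zero.

Let $H(u)=\exp\sum p_tu^t/t$. For $|u|=e^{\gamma/4}$ and either substitution,
$$\mathbb E|H(u)|^{\pm m}=\exp\Big(\frac{m^2}4\sum_t\frac{|q_t|e^{\gamma t/2}}t\Big)\le(2/\gamma)^{Cm^2}.$$
Cauchy's estimate, Giambelli's formula and Hölder's inequality then give, for ranks at most $k$,
$$\mathbb E\big|s_{\lambda^+}[x]\,s_{\lambda^-}[y]\big|\le(2/\gamma)^Ce^{-\gamma(|\lambda^+|+|\lambda^-|)/8}. \tag{18}$$

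Thus (17) converges absolutely for $\widehat G$. Laplace expansion splits its minors into products $\pm s_{\lambda^+}[x]s_{\lambda^-}[y]$. Each pair of partitions of total rank at most $k$ occurs once, and pairs of unequal size have mean zero. For equal sizes $t\le D^{40}$, the sets $\mathsf A,\mathsf B$ are those of the weight $\lambda$. The sign also agrees with (6): when particles are matched with holes as in Frobenius notation, both signs are the parity of the sum of the legs.

By Lemma 2, the expected coefficients with $t\le D^{40}$ differ by $O(D^C/N)$ in total. For $t>D^{40}$, those of $\widehat G$ total less than $1/N$ by (18). For $G$ only neutral weights contribute, and $\|\lambda\|^2\ge t$. By Lemma 1 and (12) their total is at most
$$\sum_{t>D^{40}}(t+1)^{4k+4k^2D}\,t^{-D^2/2}\le1/N .$$
So the averaged series converges uniformly. Terms with $|\mathsf A|=1$ have mean zero in both expansions. Replacing $G$ by $\widehat G$ therefore costs the error in (10). The expected coefficients with $|\mathsf A|\ge2$ total at most $D^C$, which gives the comparison with the CUE.

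Finally we use the hook generating function [16]
$$\sum_{\alpha,\beta\ge0}(-1)^\beta s_{(\alpha|\beta)}u^\alpha v^\beta=\frac{H(u)/H(v)-1}{u-v}.$$
With $z=e^{i\theta}$ and $z'=e^{i\theta'}$, it gives
$$K_{\widehat G}=\frac{(z'/z)^NH_x(1/z)/H_x(1/z')-H_y(z)/H_y(z')}{z'/z-1}.$$
Since $H_y(z)/H_x(1/z)=e^{2i\phi(\theta)}$, this is $S_\phi(\theta,\theta')$ times a factor of the form $g(\theta)/g(\theta')$. That factor cancels in the determinant, and Theorem 2 is proved. ∎

We turn to the zero-noise limit. Let $f$ be a $C^\infty$ area-preserving Anosov diffeomorphism of $\mathbb T^2$. Let $V=V_N$ quantize it, in the sense that
$$\|V^*\mathrm{Op}(a)V-\mathrm{Op}(a\circ f)\|=O(1/N)$$
for each smooth $a$, where $\mathrm{Op}$ is Weyl quantization. The usual quantized cat maps and their Anosov Hamiltonian perturbations are examples. Put
$$\tau_t^\flat=\sum_{f^tz=z}\frac1{|\det(1-df^t_z)|},\qquad d^\flat(z)=\exp\Big(-\sum_t\tau^\flat_tz^t/t\Big).$$
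The function $d^\flat$ is entire, and its zeros are the inverse Ruelle–Pollicott resonances. Moreover $\tau^\flat_t-1$ decays exponentially, as do correlations of $C^1$ observables [23]. All $\tau_t^\flat$ are positive, since $f$ has a fixed point.

To build cells, cut the $N$ positions into consecutive blocks of length comparable to $\sqrt N$, and take the discrete Fourier basis in each block. This gives orthonormal vectors $\psi_j$ centred at points $z_j$. There is one point in each tile of a tiling by rectangles of area $1/N$ and diameter $O(N^{-1/2})$. For smooth $a$,
$$\|\mathrm{Op}(a)\psi_j-a(z_j)\psi_j\|=O(N^{-1/4}). \tag{19}$$
This is immediate for the two coordinate exponentials and extends by Fourier series.

Let $\varepsilon=N^{-c_1}$, and let $\kappa$ be a fixed smooth, even, compactly supported probability density rescaled to width $\varepsilon$. Displace each $z_j$ independently according to $\kappa$, and freeze the displacements. Divide the torus into $n=\lceil\varepsilon^{-4}\rceil^2$ equal squares $Q_x$. Let $\mathcal H_x$ be spanned by the $\psi_j$ whose displaced centre lies in $Q_x$.

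The kick $W$ commutes with $\operatorname{diag}a(z_j)$ up to $O(\varepsilon)$, and $\mathbb E\|B-1\|^2_{\rm HS}\le\eta N$. So for $\eta\le\varepsilon$ the operator $U$ still has the classical limit $f$, in normalized Hilbert–Schmidt norm.

**Theorem 3.** *Fix $f$, $V_N$ and $k$ as above, and take $c_1>0$ small enough. For almost every choice of the displacements the following hold as $N\to\infty$.*

*(a) If $\eta=\varepsilon$, then $\int|\varrho-w|\,d\nu\to0$, with $\tau^\flat$ in place of $\tau$ in (4). The laws $\mu$ and $\nu$ are mutually contiguous. Their distance tends to zero if and only if $\tau^\flat_t=1$ for all $t$, as happens for linear cat maps.*

*(b) If $\eta=0$, then (10) and (11) hold with $q_t=\tau_t^\flat-1$ and $d=d^\flat$, with errors $O(\varepsilon^{1/3}M^{k-2})$ and $O(\varepsilon^{1/3})$ respectively.*

*Proof.* We show that, almost surely for large $N$,
$$|\operatorname{tr}P^t-\tau_t^\flat|\le\varepsilon^{1/2}e^{-\gamma t}\quad\text{for all }t\ge1,\qquad\gamma=(\ln N)^{-5}. \tag{20}$$

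Put $V_{ij}=\langle\psi_i,V\psi_j\rangle$. The quantization property and (19) give
$$\sum_{i,j}|V_{ij}|^2\operatorname{dist}(z_i,fz_j)^2=O(N^{1/2}).$$
Fixed points are nondegenerate, so only $O(N^{3/4})$ indices have $\operatorname{dist}(z_j,fz_j)\le N^{-1/8}$. Hence $\sum_j|V_{jj}|^2=O(N^{3/4})$.

Changing one displacement changes $\operatorname{tr}(\Pi_xV\Pi_yV^*)$ by at most 2. The bounded differences inequality and the two estimates above give, almost surely for large $N$,
$$\frac1N\operatorname{tr}(\Pi_xV\Pi_yV^*)=\int(\kappa*1_{Q_x})(fz)\,(\kappa*1_{Q_y})(z)\,dz+O(\varepsilon^{-1}N^{-1/4}).$$
Summing over $x$ estimates $m_y$ and shows that (3) holds with $D=2n$.

Let $\mathcal S$ be convolution with $\kappa$, let $\mathcal Fu=u\circ f^{-1}$, and put $\mathcal K=\mathcal{SFS}$. The kernel of $\mathcal K$ is $O(\varepsilon^{-3})$-Lipschitz. It is therefore uniformly within $O(\varepsilon)$ of the Markov kernel equal to $nP_{xy}$ on $Q_x\times Q_y$. Telescoping gives
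$$\operatorname{tr}P^t=\int\prod_{j\in\mathbb Z/t}(\kappa*\kappa)(y_{j+1}-fy_j)\,dy+O(t\varepsilon).$$

By the Anosov closing lemma and expansivity, each contributing sequence lies within $C\varepsilon$ of exactly one periodic orbit. The map $(y_j)\mapsto(y_{j+1}-fy_j)$ has Jacobian $|\det(1-df^t)|$ at that orbit. By hyperbolicity, the inverse of its derivative is bounded in the supremum norm, uniformly in $t$. It is thus a change of variables on a ball of fixed radius, whose image covers the support of the density. On the contributing region its Jacobian varies by a factor $e^{O(t\varepsilon)}$. The integral equals $\tau_t^\flat e^{O(t\varepsilon)}$, which proves (20) for $t\le1/\gamma$.

For longer times we use a dissipation argument of the kind in [24]. Exponential mixing gives $\|\mathcal{SF}^r\mathcal S\|\le1/2$ on mean-zero $L^2$ functions, for $r=\lceil C\ln N\rceil$. The Fourier multiplier of $\mathcal S$ lies in $[-1+c,1]$, so
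$$\|u-\mathcal Su\|^2\le C(\|u\|^2-\|\mathcal Su\|^2).$$
Suppose a unit mean-zero $u$ has $\|\mathcal K^ru\|^2=1-\delta^2$. Removing the interior factors $\mathcal S$ one at a time, from the left, changes $\mathcal K^ru$ by at most $Cr\delta$. Hence $\delta\ge c/r$, that is, $\|\mathcal K^r\|\le1-c/r^2$ on mean-zero functions.

This bound survives the $O(\varepsilon)$ change of kernel. So $|\operatorname{tr}P^t-1|\le n\,e^{-ct/r^3}$, which proves (20) for $t>1/\gamma$.

In case (a), (20) gives $\sum_t|\tau_t-\tau_t^\flat|\to0$, so Theorem 1 applies. The two versions of $w$ are uniformly integrable under $\nu$. Their ratio tends to 1 in probability, because $\mathbb E_\nu|p_t|^2\le t$. They are therefore close in $L^1(\nu)$.

In case (b), Theorem 2 applies with $\gamma$ as in (20). The bound (18) also holds for complex $q$. Apply the Schwarz lemma to $\langle s_{\lambda^+},s_{\lambda^-}\rangle$ along $q+z(q^\flat-q)$, where $q^\flat=\tau^\flat-1$ and $|z|\le\varepsilon^{-1/2}$. Replacing $q$ by $q^\flat$ changes the expected coefficients in (17) by at most $\varepsilon^{1/2}(2/\gamma)^C\le\varepsilon^{1/3}$ in total. ∎

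To summarize, with cell kicks and weak isotropic noise, the spectrum of a quantum map is a CUE spectrum whose low traces have their variances reset by the PF operator. A single sum decides whether the two laws are contiguous. With cell kicks alone, exponential convergence of the PF traces gives every correlation function, with its corrections to RMT. We do not know whether the total variation statement survives without the isotropic noise, and we have not treated systems with time-reversal symmetry.

---

[1] O. Bohigas, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] A. V. Andreev, O. Agam, B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **76**, 3947 (1996).

[3] J. P. Keating, Nonlinearity **4**, 309 (1991).

[4] M. R. Zirnbauer, arXiv:chao-dyn/9812023.

[5] S. Nonnenmacher and M. R. Zirnbauer, arXiv:math-ph/0109025.

[6] V. E. Kravtsov and A. D. Mirlin, JETP Lett. **60**, 656 (1994); A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995); O. Agam, B. L. Altshuler and A. V. Andreev, ibid. **75**, 4389 (1995).

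[7] E. Bogomolny and J. P. Keating, Phys. Rev. Lett. **77**, 1472 (1996); arXiv:1307.6012.

[8] R. A. Jalabert, J.-L. Pichard and C. W. J. Beenakker, Europhys. Lett. **24**, 1 (1993).

[9] J. Moy, arXiv:2610.09869.

[10] A. Maltsev and M. Osman, arXiv:2607.02356.

[11] L. Erdős and A. Knowles, Commun. Math. Phys. **333**, 1365 (2015).

[12] K. Johansson, Commun. Math. Phys. **215**, 683 (2001); B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).

[13] P. Bourgade and J. Huang, arXiv:2607.07617; Y. He, J. Huang and X. Wang, arXiv:2610.08127; OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint (2026).

[14] P. Bourgade, P. Lopatto and O. Zeitouni, *Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices*, Geom. Funct. Anal. (2025).

[15] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[16] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chap. I.

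[17] K. Koike, Adv. Math. **74**, 57 (1989).

[18] C. Döbler and M. Stolz, Electron. J. Probab. **16**, 2375 (2011). For total variation bounds in the CUE, see K. Johansson and G. Lambert, Ann. Probab. **49**, 2961 (2021).

[19] K. Johansson, Bull. Sci. Math. **112**, 257 (1988). The inequality also follows because these Toeplitz determinants increase to their strong Szegő limit.

[20] A. Soshnikov, Ann. Math. **148**, 573 (1998); G. Ben Arous and P. Bourgade, Ann. Probab. **41**, 2648 (2013); R. Chhaibi, T. Madaule and J. Najnudel, Duke Math. J. **167**, 2243 (2018).

[21] G. Kempf and L. Ness, Lecture Notes in Math. **732**, 233 (1979).

[22] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[23] C. Liverani and M. Tsujii, Nonlinearity **19**, 2467 (2006); V. Baladi, *Dynamical Zeta Functions and Dynamical Determinants for Hyperbolic Maps* (Springer, 2018).

[24] Y. Feng and G. Iyer, Nonlinearity **32**, 1810 (2019).
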